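# Minimum-Information LQG Control: A Short Proof of the Optimality Conditions, with a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*— Fox and Tishby describe the linear controllers that optimally trade quadratic cost against information rate by forward, backward and water-filling equations. We derive all of these equations from one gradient. A controller is represented by a single positive semidefinite matrix, in which the objective is smooth, and the theorem is the first-order condition on that cone. We assume that the minimum over stabilizing finite-information controllers is attained, and we allow singular noise and cost matrices. One equation of the published theorem is false under partial observability, as a scalar example shows. We prove the theorem with that equation corrected and the others unchanged. The same representation gives the reduction of controllers with memory to memoryless ones.

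## I. INTRODUCTION

A controller that pays for the information it uses must decide which modes of its observation deserve attention. Fox and Tishby study this decision in linear-quadratic-Gaussian (LQG) tasks, first for memoryless controllers [1] and then for retentive ones, which also pay for what they remember [2]. Both parts rest on one theorem, stated as [1, Theorem 1] and proved in [2, Appendix IV].

That proof has four stages [2, Appendices II–V]. It characterizes Gaussian least-squares estimators, and then rebuilds an arbitrary controller around two of them. Next it solves a log-determinant semidefinite program, using two changes of variable and Hadamard's inequality. Finally it differentiates pseudodeterminants and pseudoinverses with respect to the state covariance. We know of no other proof for stationary, partially observed vector systems.

The closest related results assume full observation. The scalar case is treated in [3]. For a finite horizon, Pacelli and Majumdar [4, Theorem 3.2] use a noisy linear encoder followed by a linear gain, and obtain analogues of (8), of the encoder formula in (14), and of (15) below. Enami and Kashima [5, Theorem 1], also for a finite horizon, eliminate the policy by dynamic programming and obtain water-filling from a first-order condition on the cone of prior covariances. We also use several older devices. The Lyapunov multiplier comes from optimal output feedback [6]. Normalizing the channel noise and recognizing the encoder's rows as eigenvectors follows the Gaussian information bottleneck [7]; see also the virtual sensor of [8]. Passing between a factor and its Gram matrix is standard in semidefinite programming [9].

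This paper makes two contributions. First, we collect the encoder and the decoder into one Gram matrix, so that a single gradient replaces all four stages. Its first block row gives the decoder, its second gives the encoder, and its positivity gives the water level. No estimator structure has to be established beforehand, no auxiliary program is solved, and no pseudoinverse is differentiated.

Second, we correct the backward equation (10e) of [1]. The theorem cannot be proved exactly as printed, because that equation fails for a scalar plant with noisy observations. With the correction, the cost-to-go matrix is positive semidefinite.

Section II states the theorem and Section III proves it. Section IV treats retentive controllers, and Section V gives the counterexample to the printed equation.

## II. PRELIMINARIES

### A. Control task

*Definition 1:* An LQG task has state $x_t\in\mathbb R^n$, observation $y_t\in\mathbb R^k$ and control $u_t\in\mathbb R^\ell$, with

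$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\epsilon_t. \tag{1}$$

The noises $\xi_t\sim\mathcal N(0,\Sigma_\xi)$ and $\epsilon_t\sim\mathcal N(0,\Sigma_\epsilon)$ are white and independent. Each step costs $\frac12(x_t^\top Qx_t+u_t^\top Ru_t)$. The matrices $\Sigma_\xi,\Sigma_\epsilon,Q,R$ are positive semidefinite.

We write $\Sigma_a$ for the stationary covariance of $a_t$, $\Sigma_{a|b}$ for its conditional covariance given $b_t$, and $\dagger$ for the Moore–Penrose pseudoinverse. A matrix is stable if its spectral radius is less than 1.

### B. Bounded memoryless control

*Definition 2:* A memoryless linear controller $\pi$ is a law $u_t=Hy_t+\eta_t$ with independent white noise $\eta_t\sim\mathcal N(0,\Sigma_\eta)$. It is *admissible* if $\Phi=A+BHC$ is stable and $\operatorname{range}H\subseteq\operatorname{range}\Sigma_\eta$.

Admissibility makes precise the requirement in [1], [2] that initial conditions do not matter. Stability gives a unique limiting distribution. The range condition says that $\mathbb I[y_t;u_t]$ is finite for every Gaussian law of $y_t$. The stationary covariances satisfy

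$$\Sigma_x=\Phi\Sigma_x\Phi^\top+B(H\Sigma_\epsilon H^\top+\Sigma_\eta)B^\top+\Sigma_\xi, \tag{2}$$

with $\Sigma_y=C\Sigma_xC^\top+\Sigma_\epsilon$ and $\Sigma_u=H\Sigma_yH^\top+\Sigma_\eta$. The cost and information rates are

$$\mathcal J_\pi=\tfrac12\big(\operatorname{tr}(Q\Sigma_x)+\operatorname{tr}(R\Sigma_u)\big),\qquad \mathcal I_\pi=\mathbb I[y_t;u_t].$$

*Problem 1:* Given $0<\beta<\infty$, minimize $\mathcal J_\pi+\beta^{-1}\mathcal I_\pi$ over admissible controllers.

This objective is the Lagrangian (9) of [1] on the set where its stationarity constraint holds. The proof in [2] takes the existence of a minimizer for granted, and we state it as a hypothesis.

*Theorem 1:* If Problem 1 has a minimizer, then it has one of the form

$$\hat x_{y_t}=Ky_t,\qquad \hat x_{u_t}=\Sigma_{\hat x_u}\Sigma_{\hat x_y}^\dagger\hat x_{y_t}+\omega_t,\qquad u_t=L\hat x_{u_t}, \tag{3}$$

where $\hat x_{y_t}=\mathbb E[x_t|y_t]$, $\hat x_{u_t}=\mathbb E[x_t|u_t]$, and $\omega_t\sim\mathcal N(0,\Sigma_\omega)$ is independent noise. It satisfies the forward equations

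$$\Sigma_x=(A+BL)\Sigma_{\hat x_u}(A+BL)^\top+A(\Sigma_x-\Sigma_{\hat x_u})A^\top+\Sigma_\xi, \tag{4a}$$

$$\Sigma_y=C\Sigma_xC^\top+\Sigma_\epsilon,\qquad K=\Sigma_xC^\top\Sigma_y^\dagger,\qquad \Sigma_{\hat x_y}=K\Sigma_yK^\top, \tag{4b}$$

the backward equations, with $S\succeq0$ and $Z=\beta^2N\Sigma_\omega N$,

$$M=\beta^{-1}\big(Z-(I-KC)^\top Z(I-KC)\big), \tag{4c}$$

$$S=Q+A^\top SA-M, \tag{4d}$$

$$L=-(R+B^\top SB)^\dagger B^\top SA,\qquad N=L^\top(R+B^\top SB)L, \tag{4e}$$

and the water-filling equations, with $T=\Sigma_{\hat x_y}^{1/2}$,

$$\Sigma_{\hat x_u}=TVDV^\top T,\qquad \Sigma_\omega=TVD(I-D)V^\top T, \tag{4f}$$

$$TNT=V\operatorname{diag}\{\lambda_i\}V^\top,\qquad D=\operatorname{diag}\begin{Bmatrix}1-\beta^{-1}\lambda_i^{-1}&\lambda_i>\beta^{-1}\\0&\lambda_i\le\beta^{-1}\end{Bmatrix}. \tag{4g}$$

Here $V$ is orthogonal, and $n-\operatorname{rank}T$ of its columns span $\ker T$. The information rate is $\frac12\sum_{\lambda_i>1/\beta}\log(\beta\lambda_i)$. If $R\succ0$ and $\Sigma_\epsilon\succ0$, every minimizer has these properties.

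These conditions include all of (10a)–(10k) of [1], except that (4c) replaces the printed equation

$$M=\beta^{-1}C^\top K^\top\big(\Sigma_{\hat x_y|\hat x_u}^\dagger-\Sigma_{\hat x_y}^\dagger\big)KC. \tag{5}$$

Section V shows that the two agree when $KC=I$, and that (5) is false in general.

## III. BOUNDED MEMORYLESS CONTROLLERS

### A. Control model

A *pair* $(E,\Gamma)$ is an encoder and a decoder for a channel with unit noise, of any finite dimension:

$$w_t=Ey_t+\nu_t,\qquad u_t=\Gamma w_t,\qquad \nu_t\sim\mathcal N(0,I). \tag{6}$$

We require $A+B\Gamma EC$ to be stable. The Gram matrix of the pair is

$$X=\begin{bmatrix}\Gamma\\E^\top\end{bmatrix}\begin{bmatrix}\Gamma\\E^\top\end{bmatrix}^\top=\begin{bmatrix}\Sigma_\eta&H\\H^\top&\Omega\end{bmatrix}.$$

Every $X\succeq0$ with $A+BHC$ stable arises in this way. We charge the pair for $\mathbb I[y_t;w_t]=\frac12\log\det\Sigma_w$, where $\Sigma_w=I+E\Sigma_yE^\top$. Its objective $\mathcal F$ then depends only on $X$:

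$$2\mathcal F=\operatorname{tr}(Q\Sigma_x)+\operatorname{tr}(R\Sigma_u)+\beta^{-1}\log\det(I+\Omega\Sigma_y). \tag{7}$$

Each pair gives an admissible controller with $\mathbb I[y_t;u_t]\le\mathbb I[y_t;w_t]$. Conversely, an admissible controller is given by $\Gamma=\Sigma_\eta^{1/2}$ and $E=\Gamma^\dagger H$. For this pair equality holds, since the component of $w_t$ in $\ker\Gamma$ is independent noise. Problem 1 is therefore equivalent to minimizing (7), and the two information rates agree at any optimal pair.

Given a pair, let $S\succeq0$ be the unique solution of the Lyapunov equation

$$S=\Phi^\top S\Phi+Q+C^\top\big(H^\top RH+\beta^{-1}E^\top\Sigma_w^{-1}E\big)C. \tag{8}$$

Put $G=R+B^\top SB$, and *define* $K,M,L,N$ by (4b), (4d) and (4e). The range of $B^\top S$ lies in that of $G$, and the range of $C\Sigma_x$ lies in that of $\Sigma_y$. Hence

$$GL=-B^\top SA,\qquad \Sigma_yK^\top=C\Sigma_x.$$

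*Lemma 1:* If an optimal pair exists, then there is one with

$$\operatorname{range}\Gamma\subseteq\operatorname{range}G,\qquad \operatorname{range}E^\top\subseteq\operatorname{range}\Sigma_y. \tag{9}$$

When $R\succ0$ and $\Sigma_\epsilon\succ0$, every pair satisfies (9). In the singular case one discards components that affect neither rate, as shown in the Appendix.

### B. Proof of Theorem 1

Fix an optimal pair satisfying (9). Rotating $w_t$ does not change $X$, so we may assume $\Sigma_w=\operatorname{diag}\{\sigma_i\}$.

*Step 1: The gradient.* Hold $S,G,L,M$ at their values for this pair, and let $X$ vary. Add to (7) the trace of $S$ times the right side of (2) minus its left side. This gives

$$\begin{aligned}2\mathcal F={}&\operatorname{tr}(M\Sigma_x)+\operatorname{tr}\big(G(H\Sigma_yH^\top+\Sigma_\eta)\big)-2\operatorname{tr}(L^\top GHC\Sigma_x)\\&+\beta^{-1}\log\det(I+\Omega\Sigma_y)+\operatorname{tr}(S\Sigma_\xi).\end{aligned} \tag{10}$$

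Expanding $\Phi$ in (8) gives

$$M=L^\top GHC+C^\top H^\top GL-C^\top E^\top\big(\Gamma^\top G\Gamma+\beta^{-1}\Sigma_w^{-1}\big)EC. \tag{11}$$

This says that the partial derivative of (10) in $\Sigma_x$, including its appearance in $\Sigma_y$, vanishes at our pair. By stability, $\Sigma_x$ is a smooth function of $X$. We may therefore differentiate (10) with $\Sigma_x$ fixed, and obtain $2\,d\mathcal F=\operatorname{tr}(Y\,dX)$ with

$$Y=\begin{bmatrix}G&G(H-LK)\Sigma_y\\ \Sigma_y(H-LK)^\top G&\beta^{-1}P\end{bmatrix}, \tag{12}$$

$$P=(I+\Sigma_y\Omega)^{-1}\Sigma_y=\Sigma_y-\Sigma_yE^\top\Sigma_w^{-1}E\Sigma_y.$$

For any vector $z$ and small $s>0$, the matrices $X+szz^\top$ and $(1\pm s)X$ are feasible. Thus $Y\succeq0$ and $\operatorname{tr}(YX)=0$, or equivalently

$$Y\succeq0,\qquad Y\begin{bmatrix}\Gamma\\E^\top\end{bmatrix}=0. \tag{13}$$

The rest of the proof reads off the consequences of (13).

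*Step 2: The decoder and the encoder.* The first block row of (13) is $G(\Gamma\Sigma_w-LK\Sigma_yE^\top)=0$. The columns of $\Gamma$ and $L$ lie in the range of $G$, so $\Gamma\Sigma_w=LK\Sigma_yE^\top$. It follows that the upper right block of $Y$ is $-GLKP$.

Put $F=\beta\Gamma^\top GL$. The second block row is now $P(E-FK)^\top=0$. The columns of $E^\top$ and $K^\top$ lie in the range of $\Sigma_y$, on which $P$ is injective. Hence

$$E=FK,\qquad \Gamma\Sigma_w=LTU,\qquad\text{where } U=TF^\top. \tag{14}$$

In particular, $U^\top U=E\Sigma_yE^\top=\Sigma_w-I$.

*Step 3: The backward equation.* Multiply the second equation of (14) on the left by $\beta\Gamma^\top G$. The right side becomes $U^\top U$, so

$$\beta\Gamma^\top G\Gamma=I-\Sigma_w^{-1}. \tag{15}$$

The parenthesis in (11) therefore equals $\beta^{-1}I$. With $Z=F^\top F$ we also have $\beta L^\top GH=ZK$. Thus (11) becomes

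$$\beta M=ZKC+C^\top K^\top Z-C^\top K^\top ZKC,$$

which is (4c). The stated formula for $Z$ is checked in Step 5.

*Step 4: Water-filling.* Multiply the same equation on the left by $TL^\top G$ instead:

$$(TNT)\,U=\beta^{-1}U\Sigma_w. \tag{16}$$

Since $U^\top U=\Sigma_w-I$ is diagonal, the nonzero columns of $U$ are $\sqrt{\sigma_i-1}\,v_i$, where the $v_i$ are orthonormal eigenvectors of $TNT$ with eigenvalues $\lambda_i=\sigma_i/\beta>\beta^{-1}$. Complete them to an orthonormal eigenbasis $V$ that includes a basis of $\ker T$.

Let $v$ be one of the added vectors, with eigenvalue $\lambda>0$. Then $v=Ta$ for some $a$, and $U^\top v=0$. Since $KPK^\top=T(I-U\Sigma_w^{-1}U^\top)T$, we have $KPK^\top a=Tv$. Evaluating the form $Y\succeq0$ at the vector $(LTv,\,K^\top a)$ gives

$$0\le\lambda-2\lambda+\beta^{-1}.$$

So the columns of $U$ account for exactly the eigenvalues above $\beta^{-1}$. With $D$ as in (4g), this gives

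$$U\Sigma_w^{-1}U^\top=VDV^\top,\qquad U\Sigma_w^{-2}U^\top=VD(I-D)V^\top. \tag{17}$$

*Step 5: The control law.* Gaussian conditioning and (14) give

$$\mathbb E[x_t|w_t]=TU\Sigma_w^{-1}w_t,\qquad u_t=L\,\mathbb E[x_t|w_t].$$

This estimator uses only the coordinates of $w_t$ with $\sigma_i>1$. By (15), those can be recovered from $\Gamma^\top Gu_t$, so the estimator equals $\hat x_{u_t}$.

Substituting $w_t=F\hat x_{y_t}+\nu_t=U^\top T^\dagger\hat x_{y_t}+\nu_t$ and using (17) gives (3) and (4f), with $\omega_t=TU\Sigma_w^{-1}\nu_t$. By (14), $F^\top=\beta NTU\Sigma_w^{-1}$, so $Z=\beta^2N\Sigma_\omega N$. The information rate is $\frac12\sum_i\log\sigma_i$, as claimed. Finally, (4a) is the covariance of the independent sum

$$x_{t+1}=(A+BL)\hat x_{u_t}+A(x_t-\hat x_{u_t})+\xi_t.\qquad\square$$

## IV. BOUNDED RETENTIVE CONTROLLERS

### A. Reduction to memoryless controllers

*Definition 3 ([2]):* A retentive linear controller has a memory $z_t\in\mathbb R^d$. The memory is a fixed linear function of $(z_{t-1},y_t)$, and the control is a fixed linear function of $z_t$, each with added independent white Gaussian noise. Its information rate is $\mathbb I[z_{t-1},y_t;z_t,u_t]$.

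Following [2], the *augmented task* has state $\tilde x_t=(x_t,m_t)$, observation $\tilde y_t=(y_t,m_t)$ and control $\tilde u_t=(u_t,m_{t+1})$, where $m_t\in\mathbb R^d$. Its matrices are

$$\tilde A=\operatorname{diag}(A,0),\qquad \tilde B=\operatorname{diag}(B,I),\qquad \tilde C=\operatorname{diag}(C,I),$$

and the noise and cost matrices are padded with zeros. Tildes mark the quantities of this task.

With $m_t=z_{t-1}$, a retentive controller is a memoryless controller of the augmented task, with the same two rates. We call it admissible if it is admissible in that role. The converse is the content of [2, Lemmas 1 and 2], and it follows directly from (6).

*Lemma 2:* Every admissible memoryless controller of an augmented task has the same cost and information rates as some admissible retentive controller. With $d$ free, the two optimization problems are thus equivalent.

*Proof:* Represent the controller by a pair with $\mathcal I_\pi=\frac12\log\det\Sigma_w$. Split $E$ into blocks $E_y,E_m$ and $\Gamma$ into blocks $\Gamma_u,\Gamma_m$. Now store the channel output $z_t=w_t$ itself:

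$$z_t=E_m\Gamma_mz_{t-1}+E_yy_t+\nu_t,\qquad u_t=\Gamma_uz_t.$$

This moves $\Gamma_m$ from the memory writer to the reader. The process $(x_t,y_t,w_t,u_t)$ is unchanged, and so are both rates. The new law again has the form (6), so it meets the range condition.

For stability, let $\Psi$ be the noiseless map $(x_t,m_t)\mapsto(x_{t+1},w_t)$, and let $\Theta=\operatorname{diag}(I,\Gamma_m)$. The old and new closed-loop matrices are $\Theta\Psi$ and $\Psi\Theta$, which have the same nonzero eigenvalues. $\square$

### B. Structure of the optimal solution

Suppose that $\mathcal J_\pi+\beta^{-1}\mathcal I_\pi$ attains its minimum over admissible retentive controllers. By Lemma 2, Theorem 1 applies to the corresponding augmented task. Denote the blocks of $\tilde S$ by $S_x,S_{x;m},S_{m;x},S_m$, and put

$$S_{x|m}=S_x-S_{x;m}S_m^\dagger S_{m;x},\qquad S_{u|m}=R+B^\top S_{x|m}B,$$

$$L_0=-S_{u|m}^\dagger B^\top S_{x|m}A,\qquad K_0=\Sigma_{x|m}C^\top\Sigma_{y|m}^\dagger,\qquad \hat x_{m_t}=\mathbb E[x_t|m_t].$$

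*Corollary 1:* Under this assumption, the optimal controller given by Theorem 1 has the following properties.

1) Up to a term whose range lies in $\ker\tilde G$,
$$\tilde L=\begin{bmatrix}L_0&0\\-S_m^\dagger S_{m;x}(A+BL_0)&0\end{bmatrix}.$$
Moreover $\tilde Z=\operatorname{diag}(Z_x,0)$ and $\tilde N=\operatorname{diag}(N_x,0)$, with
$$N_x=A^\top\big(S_x-S_{x|m}+S_{x|m}BS_{u|m}^\dagger B^\top S_{x|m}\big)A.$$

2) In the stationary process, it reads its memory only through $\hat x_{m_t}$. It has a retentive realization with memory dimension at most $n$.

3) With $e_t=(I-K_0C)(x_t-\hat x_{m_t})$, almost surely in the stationary process,
$$\tilde x_t^\top\tilde S\tilde x_t=x_t^\top\big(Q+A^\top S_xA-\beta^{-1}Z_x\big)x_t+\beta^{-1}e_t^\top Z_xe_t.$$

*Proof:* 1) The vector $\tilde L\tilde x$ minimizes

$$u^\top Ru+\begin{bmatrix}Ax+Bu\\m'\end{bmatrix}^\top\tilde S\begin{bmatrix}Ax+Bu\\m'\end{bmatrix}$$

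over $(u,m')$, and the decrease from $(u,m')=0$ is $\tilde x^\top\tilde N\tilde x$. Minimizing first over $m'$ and then over $u$ gives the formulas. The matrix $\tilde Z=\beta^2\tilde N\Sigma_\omega\tilde N$ inherits the zero blocks of $\tilde N$.

2) The last $d$ columns of $\tilde A$ vanish, and hence so do those of $\tilde L$ and $F$. By (14), the encoder sees only

$$\mathbb E[x_t|y_t,m_t]=\hat x_{m_t}+K_0(y_t-C\hat x_{m_t}). \tag{18}$$

At most $\operatorname{rank}\tilde N\le n$ columns of $U$ are nonzero. By (14), the other coordinates of $w_t$ have zero columns in $\Gamma$, and hence zero rows in $F$ and $E$. Delete them and apply the construction of Lemma 2.

3) Almost surely $\tilde C\tilde x_t$ lies in the range of $\Sigma_{\tilde y}$, where the upper block of $\tilde K$ acts as in (18). So the upper block of $(I-\tilde K\tilde C)\tilde x_t$ is $e_t$. Substitute this in (4c) and (4d). $\square$

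In [2, Section III-C], a cost-to-go with this two-term shape is obtained by constraining the memory and relaxing some of the optimality conditions. With (4c), it follows from the conditions themselves.

## V. EXAMPLE

We first compare (4c) with the printed equation (5). By Step 4 and (4f),

$$TZT=UU^\top=VD(I-D)^{-1}V^\top=T\big(\Sigma_{\hat x_y|\hat x_u}^\dagger-\Sigma_{\hat x_y}^\dagger\big)T.$$

Since $K$ and $T$ have the same range, (5) says that $\beta M=C^\top K^\top ZKC$. This agrees with (4c) when $KC=I$. With observation noise it can fail.

*Proposition 1:* Consider the scalar task $A=B=C=Q=R=\Sigma_\xi=\Sigma_\epsilon=1$. For every $0<\beta<\infty$, Problem 1 has a minimizer, and no minimizer satisfies both (4d) and (5), for any value of $S$.

*Proof:* It suffices to minimize over scalar pairs, which are stable when $-2<\Gamma E<0$. A bound on $\mathcal F$ bounds $\Gamma^2\le\Sigma_u$, $E^2\le\Sigma_w$ and $(1-\Phi^2)^{-1}\le\Sigma_x$. The sublevel sets are therefore compact, and the minimum is attained.

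Theorem 1 applies to every minimizer. Since $A=Q=1$, equation (4d) forces $M=1$ whatever $S$ is. Then (4c) gives $Z(2K-K^2)=\beta$, while (5) would give $ZK^2=\beta$. Together these force $K=1$, but $K=\Sigma_x/(\Sigma_x+1)<1$. $\square$

The discrepancy comes from one step in [2, Appendix IV], which takes the differential of $\Sigma_{\hat x_y}$ to be $KC\,d\Sigma_x\,C^\top K^\top$. The gain $K$ also depends on $\Sigma_x$, and for invertible $\Sigma_y$ the differential is

$$d\Sigma_x-(I-KC)\,d\Sigma_x\,(I-KC)^\top.$$

In the example, $\Sigma_{\hat x_y}=\Sigma_x^2/(\Sigma_x+1)$ has derivative $2K-K^2$ rather than $K^2$.

## VI. DISCUSSION

The estimator structure, the backward equation and the water-filling rule all follow from the complementarity condition (13). In [1], the water-filling rule is a higher-order condition that needs its own optimization problem. In the Gram matrix, opening a new channel coordinate is a first-order perturbation, so the gradient already contains that rule.

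The conditions are necessary ones, within the class of linear controllers. We make no claim about their sufficiency or about convergence of the associated iteration. The numerical study in [2] is described as iterating (5), and it would be useful to repeat it with (4c).

## APPENDIX
## PROOF OF LEMMA 1

Consider the optimal pairs that have the same channel dimension, and the same characteristic polynomial of $\Phi$, as a given optimal pair. They form a closed set, because that polynomial is stable and (7) is continuous. Choose one that minimizes $\|E\|_F^2+\|\Gamma\|_F^2$. We show that each orthogonal projection suggested by (9) stays in this set. By minimality it then changes nothing, which proves (9).

We use one fact twice. Adding to $\Phi$ a matrix that vanishes on a $\Phi$-invariant subspace, and has its range in that subspace, preserves the characteristic polynomial. Indeed, only the off-diagonal block of a block triangular form changes.

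*The encoder.* Project the rows of $E$ onto the range of $\Sigma_y$, obtaining $E'$. Then $(E'-E)C\Sigma_x=0$ and $(E'-E)\Sigma_\epsilon=0$. By (2), the range of $\Sigma_x$ is $\Phi$-invariant and contains the range of $B\Gamma$. The fact above thus applies to $B\Gamma(E'-E)C$. The same $\Sigma_x$ still solves (2), and $\Sigma_u$ and $\Sigma_w$ are unchanged. Hence $\mathcal F$ is unchanged.

*The decoder.* Project the columns of $\Gamma$ onto the range of $G$, obtaining $\Gamma'$. Then $R(\Gamma'-\Gamma)=0$ and $SB(\Gamma'-\Gamma)=0$. By (8), $\ker S$ is $\Phi$-invariant and is annihilated by $Q$ and $EC$. The fact above thus applies to $B(\Gamma'-\Gamma)EC$. Run both systems from the same state with the same noises. By induction their states differ by an element of $\ker S$, so $w_t$, $Qx_t$ and $Ru_t$ coincide. Hence $\mathcal F$ is again unchanged. $\square$
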